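# Online Convex Optimization with p Gradients and q Projections: The minimax dynamic regret of deterministic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the smallest dynamic regret that a deterministic algorithm can guarantee for strongly convex and smooth losses, when each round allows $p$ gradients of the current loss and $q$ projections onto the feasible set. The set is known only through projections, decisions must be feasible, and the worst case is taken over all dimensions and horizons. Variation is measured by budgets on two squared path lengths: that of the minimizer, and that of the normalized gradient at the minimizer. For equal budgets and one projection, the optimal dependence on the condition ratio $\kappa$ is $\kappa/p^2+\kappa^{3/4}$. Linear time-invariant algorithms attain the optimum in every regime. We also determine the optimum among explicit linear algorithms that satisfy the fixed-point assumption of Jakob and Iannelli's regret analysis. These algorithms cannot profit from having more gradients than projections, and the assumption costs a factor of up to order $\kappa$.

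## I. INTRODUCTION

In Online Convex Optimization (OCO), dynamic regret compares the decisions of an algorithm with a moving benchmark [2]. For strongly convex and smooth losses with bounded gradients, one projected gradient step per round gives a bound proportional to the path length of the minimizers [3]. Several steps per round give a bound in the squared path length, with an extra term when the gradients at the minimizers do not vanish [4], [5].

Jakob and Iannelli [1] analyze such methods with Integral Quadratic Constraints (IQCs), building on [6]. They model an algorithm as a linear system in feedback with $p$ gradients and $q$ normal cones. A semidefinite program then bounds the sensitivity of the regret to several variation measures. Their numerical sensitivities grow with the condition ratio $\kappa=L/m$, but no lower bound accompanies them. The analysis also assumes that the fixed point of the algorithm does not depend on the gradient at the minimizer, a condition they regard as only slightly restrictive.

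This raises two questions: how small can the regret be for given $p$, $q$ and $\kappa$, and what does the assumption cost? The closest lower bounds that we know are the $\Omega(\mathcal S_T)$ bound of [4] in the squared path length $\mathcal S_T$, and the tracking bound of order $\sqrt\kappa$ in [7]. Neither counts projections. The multi-step methods of [4], [5], and the recent accelerated method of [8] for merely convex losses, use one projection or proximal step per gradient.

We answer both questions for deterministic algorithms in unrestricted dimension. Let $S$ bound the squared path length of the minimizer $x_t^\star$, and let $W$ bound that of $\nabla f_t(x_t^\star)/L$. The minimax regret is of order

$$
L\big(\Gamma S+\sqrt{\Gamma SW}\big),\qquad
\Gamma= 1+\frac{\kappa}{p^2}+\min\Big\{\frac{\kappa}{q^2},\ \frac{\kappa^{3/4}}{q}\Big(\frac WS\Big)^{1/4}\Big\}.
$$

For explicit linear algorithms under the assumption of [1], the second entry of the minimum disappears. We obtain matching bounds on the cumulative squared tracking error as well.

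The proofs draw on several earlier ideas. The drift of the optimal gradients appears in the analysis of dynamic ADMM [9]. Our main algorithm takes one inexact step of the proximal method of multipliers [10] per round, computed by a variant of accelerated gradient sliding [11]. The lower bound uses chains on which two oracles must alternate [12], [13], and a resisting rotation [14]. That sector-type information alone prevents acceleration is known from [15]. The new element is to end each chain in a hidden block that stores primal and dual uncertainty, which the adversary refills at two different rates.

Section II introduces the model, and Section III collects four lemmas. Section IV proves the upper and lower bounds. Section V concludes.

**Notation.** Norms are Euclidean. The projection onto $\mathcal X$ is $\Pi_{\mathcal X}$ and its normal cone is $\mathcal N_{\mathcal X}$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For real $n\ge1$, we set $\Gamma_n=1+\kappa/n^2$.

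## II. PROBLEM SETUP

### A. Regret and Variation Measures

An *instance* consists of a closed convex set $\mathcal X\subseteq\mathbb R^d$ containing $0$, and $m$-strongly convex, $L$-smooth losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$. Define the minimizers and their multipliers by

$$
x_t^\star=\arg\min_{x\in\mathcal X}f_t(x),\qquad \nu_t^\star=-\nabla f_t(x_t^\star)\in\mathcal N_{\mathcal X}(x_t^\star).
$$

The regret and the tracking error of decisions $x_t\in\mathcal X$ are

$$
\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^\star)\big),\qquad \mathcal E_T=\sum_{t=1}^T\|x_t-x_t^\star\|^2 .
$$

We set $x_0^\star=\nu_0^\star=0$, so that the initial error counts as variation, and define

$$
\mathcal S_T=\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\|^2,\qquad
\mathcal W_T=\frac1{L^2}\sum_{t=1}^T\|\nu_t^\star-\nu_{t-1}^\star\|^2 .
$$

Besides $\mathcal S_T$, the bound in [1] involves a function variation $\mathcal V_T$ and the gradient variation $\mathcal G_T=\sum_{t=2}^T\sup_{\mathcal X}\|\nabla f_t-\nabla f_{t-1}\|^2$. Both can be infinite on unbounded sets. In contrast, $\mathcal W_T$ is always finite, and smoothness gives

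$$
\mathcal W_T\le 2\mathcal S_T+2L^{-2}\big(\mathcal G_T+\|\nabla f_1(0)\|^2\big).\tag{1}
$$

Table I compares the results.

**Table I.** Regret bounds for strongly convex and smooth losses.

| Ref. | Calls per round | Order of regret | Remark |
|---|---|---|---|
| [3] | $p=q=1$ | path length | bounded gradients |
| [4] | $p=q=O(\kappa)$ | $L\mathcal S_T+L^{-1}\sum_t\lVert\nu_t^\star\rVert^2$ | upper bound |
| [1] | any $p,q$ | $\gamma_1\mathcal S_T+\gamma_2\mathcal G_T+\gamma_3\mathcal V_T$ | $\gamma_i$ computed numerically |
| Thm. 7 | any $p,q\ge1$ | $L(\Gamma S+\sqrt{\Gamma SW})$ | upper and lower bound |

### B. Oracle Algorithms and Linear Algorithms

Let $p,q\ge1$. A *$(p,q)$-algorithm* is a deterministic rule, defined in every dimension. In round $t$ it first outputs $x_t$, which must be feasible on every instance. It then makes at most $p$ calls to $(f_t,\nabla f_t)$ and at most $q$ calls to $\Pi_{\mathcal X}$, at arbitrary points and in any order. It has unlimited memory and may know $m,L,d,T$ and the variation budgets. It has no other access to the instance.

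*Example 1.* The first decision must be $x_1=0$, since $\mathcal X=\{0\}$ is possible. Take $L=T=1$, $\mathcal X=[0,\sqrt S]$ and $f_1(x)=\frac12(x-\sqrt S)^2-\sqrt W x$. Then

$$
\mathcal S_1=\mathcal E_1=S,\qquad \mathcal W_1=W,\qquad \mathcal R_1=S/2+\sqrt{SW}.
$$

Thus the path of the minimizers and the diameter of $\mathcal X$ cannot bound the regret uniformly over the function class. In particular, the path-length bound in [1] needs a further hypothesis. Its sector inequality [1, Lemma 1], evaluated at $x_t^\star$, requires $\nu_t^\star=0$. We do not rely on any result of [1].

The linear algorithms of [1] have the form

$$
\xi_{t+1}=A\xi_t+Bu_t,\qquad y_t=C\xi_t+Du_t,\tag{2}
$$

with a fixed initial state. The output stacks points $s_t^i$ and $z_t^j$, and the decision is $x_t=s_t^1$. The input stacks $\delta_t^i=\nabla f_t(s_t^i)$ and $g_t^j\in\mathcal N_{\mathcal X}(z_t^j)$.

We call (2) *explicit* if its channels can be ordered, starting with $s^1_t$, so that

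- each $s_t^i$ is linear in the state and the earlier inputs;
- each $z_t^j$ equals such a linear expression minus $\alpha_jg_t^j$, with $\alpha_j>0$.

Then $z_t^j$ is the projection of that expression, and the loop has a unique solution.

**Assumption 1** ([1, Assumption 2]). The matrices $B$ and $D$ annihilate every input of the form $\delta^i=\mu$, $g^j=-\mu$ for all $i,j$, where $\mu\in\mathbb R^d$.

We call a $(p,q)$-algorithm *primal* if, in each dimension, it is an explicit system (2) satisfying Assumption 1. Multi-step projected gradient descent is an example.

## III. INEQUALITIES FOR A MOVING FIXED POINT

In this section, in the algorithms and in all proofs, we divide the losses by $L$. Hence $L=1$ and $m=1/\kappa$.

### A. Interpolation and Invariance

The first lemma is a standard converse of the sector inequality.

**Lemma 1.** If $\langle g,e\rangle\ge\|g\|^2+m\|e\|^2$, then $He=g$ for some symmetric $H$ with $mI\preceq H\preceq I$.

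*Proof.* For $w=g-me$,

$$
(1-m)\langle w,e\rangle-\|w\|^2=(1+m)\langle g,e\rangle-\|g\|^2-m\|e\|^2\ge0 .
$$

Take $H=mI$ if $w=0$, and $H=mI+ww^\top/\langle w,e\rangle$ otherwise. ∎

**Lemma 2.** Let each $\mu_t$ be orthogonal to $\mathcal X$. A primal algorithm makes the same decisions on the losses $f_t$ and on the losses $f_t+\langle\mu_t,\cdot\rangle$.

*Proof.* The normal cones of $\mathcal X$ are invariant under translation by $\mu_t$. In a trajectory for the first losses, replace $\delta_t^i$ by $\delta_t^i+\mu_t$ and $g_t^j$ by $g_t^j-\mu_t$. By Assumption 1, the states and outputs are unchanged. The result is a trajectory for the second losses, and that trajectory is unique. ∎

### B. Look-Ahead and Averaging

Split $f_t(x)-f_t(x_t^\star)=\beta_t(x)+\chi_t(x)$, where $\chi_t(x)=\langle\nu_t^\star,x_t^\star-x\rangle$. The affine function $\chi_t$ is nonnegative on $\mathcal X$. The function $\beta_t$ is $m$-strongly convex and $1$-smooth, with global minimum $0$ at $x_t^\star$. Therefore

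$$
\beta_t(x)\ge\tfrac m2\|x-x_t^\star\|^2,\qquad
\beta_t(x)\ge\tfrac12\|\nabla f_t(x)+\nu_t^\star\|^2,\qquad
\beta_t(y)\le2\beta_t(x)+\|y-x\|^2.\tag{3}
$$

The last inequality follows from smoothness, Young's inequality and the second inequality.

**Lemma 3.** For $x_1,\dots,x_{T+1}\in\mathcal X$, let

$$
Q=\sum_{t=1}^T\big(f_t(x_{t+1})-f_t(x_t^\star)+\|x_{t+1}-x_t\|^2\big).
$$

Then $\mathcal R_T\le2Q+\sqrt{Q\mathcal W_T}$.

*Proof.* With $\chi_0=0$, we have the identity

$$
\chi_t(x_t)+\chi_{t-1}(x_{t+1})=\chi_t(x_{t+1})+\chi_{t-1}(x_t)+\langle\nu_t^\star-\nu_{t-1}^\star,x_{t+1}-x_t\rangle .
$$

Drop the nonnegative term $\chi_{t-1}(x_{t+1})$ and add $\beta_t(x_t)\le2\beta_t(x_{t+1})+\|x_{t+1}-x_t\|^2$. Then sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

Next is the basic estimate behind accelerated methods (cf. [16]), in a form that we can apply to two functions at once. Take weights $a_k>0$ with partial sums $\eta_k$, where $\eta_0=0$. For points $z_k$ and guesses $\tilde z_k$, define

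$$
\bar z_k=\frac{\eta_{k-1}\bar z_{k-1}+a_kz_k}{\eta_k},\qquad
s_k=\frac{\eta_{k-1}\bar z_{k-1}+a_k\tilde z_k}{\eta_k}.\tag{4}
$$

**Lemma 4.** Let $\phi$ be convex and $\tau$-smooth, and suppose $\tau a_k^2\le\eta_k$ for all $k$. Put

$$
\Phi_k=\phi(s_k)+\langle\nabla\phi(s_k),\bar z_k-s_k\rangle+\tfrac\tau2\|\bar z_k-s_k\|^2\ \ge\ \phi(\bar z_k).
$$

Then, for every $x$,

$$
\eta_n\big(\Phi_n-\phi(x)\big)\le\sum_{k=1}^n\Big(a_k\langle\nabla\phi(s_k),z_k-x\rangle+\tfrac12\|z_k-\tilde z_k\|^2\Big).
$$

*Proof.* Let $l_k\le\phi$ be the linearization of $\phi$ at $s_k$. By (4),

$$
\eta_k\Phi_k=\eta_{k-1}l_k(\bar z_{k-1})+a_kl_k(z_k)+\frac{\tau a_k^2}{2\eta_k}\|z_k-\tilde z_k\|^2 .
$$

Use $l_k(\bar z_{k-1})\le\Phi_{k-1}$ for $k\ge2$, and $l_k(z_k)\le\phi(x)+\langle\nabla\phi(s_k),z_k-x\rangle$. Summing proves the claim. ∎

## IV. MAIN RESULTS

### A. Upper Bounds

We describe one round of two algorithms, dropping the index $t$ and marking the next state by $+$. Both start from the zero state. Both use (4) with

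$$
a_k=k/2,\qquad \eta_k=k(k+1)/4,\qquad \eta=\eta_n .
$$

**Algorithm 1** (parameter $n$, state $x$). Set $z_0=x$. For $k=1,\dots,n$, let $\tilde z_k=z_{k-1}$ and

$$
z_k=\Pi_{\mathcal X}\Big(\frac{z_{k-1}+(a_k/\eta)x-a_k\nabla f(s_k)}{1+a_k/\eta}\Big).
$$

Set $x^+=(z_n+\bar z_n)/2$.

This uses $n$ gradients and $n$ projections, and $s_1=x$. In the form (2), the inputs enter only through the sums $\delta^k+g^k$. Hence Algorithm 1 is primal.

The second algorithm keeps an estimate of the multiplier and reuses each projection for $r$ gradient steps.

**Algorithm 2** (integer parameter $r\ge1$, state $(x,v,\nu)$, decision $x$). Let $n=qr$, $\tau=1/r^2$ and $v^1=v$. For $j=1,\dots,q$, put $I_j=\{(j-1)r+1,\dots,jr\}$ and $b_j=\sum_{k\in I_j}a_k$, and perform three steps.

1. Compute
$$
w_j=\frac{\eta_{(j-1)r}\bar z_{(j-1)r}+b_jv^j}{\eta_{jr}},\qquad \pi_j=\Pi_{\mathcal X}(w_j+\nu/\tau),\qquad \nu^j=\nu+\tau(w_j-\pi_j).
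$$
2. For $k\in I_j$ in order, let $\tilde z_k=v^j$ for the first index and $\tilde z_k=z_{k-1}$ otherwise. Define $z_k$ by
$$
a_k\big(\nabla f(s_k)+\nu^j\big)=(\tilde z_k-z_k)+\frac{a_k}{b_j}(v^j-z_k)+\frac{a_k}{\eta}(v-z_k).\tag{5}
$$
3. Set $\hat z_j=\sum_{k\in I_j}a_kz_k/b_j$ and $v^{j+1}=(z_{jr}+\hat z_j)/2$.

Finally, with $\bar z=\bar z_n$ and $\nu'=\nu+\tau(\bar z-\pi_q)$, set

$$
x^+=\pi_q,\qquad v^+=\frac{2v^{q+1}+\bar z}{3},\qquad \nu^+=\frac{2\nu+2\nu'-\tau\nabla f(\bar z)}{4+\tau}.
$$

This uses $q$ projections and $qr+1$ gradients. We allow one more gradient, at $x$, to meet the convention $x_t=s_t^1$. Algorithm 2 is then an explicit system (2) with $qr+2$ gradient channels.

**Theorem 5.** Let $M=\Gamma_n\mathcal S_T$ for Algorithm 1, and $M=\Gamma_n\mathcal S_T+q^2r^6\mathcal W_T$ for Algorithm 2. On every instance,

$$
\mathcal R_T\lesssim L\big(M+\sqrt{M\mathcal W_T}\big),\qquad \mathcal E_T\lesssim\Gamma_nM .
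$$

*Proof.* For Algorithm 1, write $v=x$ and $\bar z=\bar z_n$. We show that both algorithms satisfy a dissipation inequality

$$
\|v^+-x^\star\|^2+\omega\big(1+\tfrac\tau4\big)\|\nu^+-\nu^\star\|^2+\Lambda\le\|v-x^\star\|^2+\omega\|\nu-\nu^\star\|^2,\tag{6}
$$

in which the dissipated amount $\Lambda$ obeys

$$
\eta\beta(\bar z)+\chi(x^+)+\|\bar z-v\|^2+\|\bar z-v^+\|^2+\|\bar z-x^+\|^2\lesssim\Lambda.\tag{7}
$$

The terms with $\omega$ are absent for Algorithm 1, and $\omega=2\eta/(3\tau)$ for Algorithm 2. We use the function

$$
\Delta(y,z)=\langle y-z,z-x^\star\rangle=\tfrac12\big(\|y-x^\star\|^2-\|z-x^\star\|^2-\|z-y\|^2\big),
$$

which is concave in $z$.

*Algorithm 1.* The projection inequality gives

$$
a_k\langle\nabla f(s_k),z_k-x^\star\rangle\le\Delta(z_{k-1},z_k)+\frac{a_k}\eta\Delta(x,z_k).
$$

By Lemma 4 and concavity,

$$
\begin{aligned}
\eta\big(\beta(\bar z)+\chi(\bar z)\big)&\le\tfrac12\|x-x^\star\|^2-\tfrac12\|z_n-x^\star\|^2+\Delta(x,\bar z)\\
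&=\|x-x^\star\|^2-\|x^+-x^\star\|^2-\|x^+-\bar z\|^2-\tfrac12\|\bar z-x\|^2 .
\end{aligned}
$$

This is (6) with $\Lambda=\eta\beta(\bar z)+\eta\chi(\bar z)+\|x^+-\bar z\|^2+\frac12\|\bar z-x\|^2$. All $z_k$ are feasible, so $a_n\chi(z_n)\le\eta\chi(\bar z)$. Since $a_n,\eta\ge\frac12$, we obtain $\chi(x^+)\le2\eta\chi(\bar z)$. This proves (7).

*Algorithm 2.* The function

$$
\psi(y)=\min_{z\in\mathcal X}\big\{\langle\nu,y-z\rangle+\tfrac\tau2\|y-z\|^2\big\}
=\tfrac\tau2\operatorname{dist}(y+\nu/\tau,\mathcal X)^2-\tfrac1{2\tau}\|\nu\|^2
$$

is convex and $\tau$-smooth, with $\nabla\psi(w_j)=\nu^j$ and $\psi(x^\star)\le0$. Since $b_j\le jr^2/2$, we have $\tau b_j^2\le\eta_{jr}$. Thus Lemma 4 applies to $\psi$ with weights $b_j$, points $\hat z_j$ and guesses $v^j$. Its running means are $\bar z_{jr}$ and its query points are $w_j$. Its final upper model is

$$
\begin{aligned}
\Psi&=\langle\nu,\bar z-x^+\rangle+\tfrac\tau2\|\bar z-x^+\|^2\\
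&=\langle\nu^\star,\bar z-x^+\rangle+\tfrac1{2\tau}\big(\|\nu'-\nu^\star\|^2-\|\nu-\nu^\star\|^2\big).
\end{aligned}\tag{8}
$$

Add the conclusions of Lemma 4 for $f$ and for $\psi$ at $x^\star$, insert (5), and use concavity. This gives

$$
\begin{aligned}
\eta\big(f(\bar z)-f(x^\star)+\Psi\big)\le{}&\sum_{k=1}^n\Big(\Delta(\tilde z_k,z_k)+\tfrac12\|z_k-\tilde z_k\|^2\Big)\\
&+\sum_{j=1}^q\Big(\Delta(v^j,\hat z_j)+\tfrac12\|\hat z_j-v^j\|^2\Big)+\Delta(v,\bar z).
\end{aligned}
$$

The terms belonging to $I_j$ and $j$ add up to

$$
\|v^j-x^\star\|^2-\tfrac12\|z_{jr}-x^\star\|^2-\tfrac12\|\hat z_j-x^\star\|^2\le\|v^j-x^\star\|^2-\|v^{j+1}-x^\star\|^2 .
$$

Moreover, $\|v^{q+1}-x^\star\|^2+\frac12\|\bar z-x^\star\|^2=\frac32\|v^+-x^\star\|^2+\frac34\|v^+-\bar z\|^2$. Together with (8), these facts yield

$$
\begin{aligned}
&\eta\beta(\bar z)+\eta\chi(x^+)+\tfrac\eta{2\tau}\big(\|\nu'-\nu^\star\|^2-\|\nu-\nu^\star\|^2\big)\\
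&\qquad\le\tfrac32\|v-x^\star\|^2-\tfrac32\|v^+-x^\star\|^2-\tfrac34\|v^+-\bar z\|^2-\tfrac12\|\bar z-v\|^2 .
\end{aligned}\tag{9}
$$

The point $\nu^+$ is the mean of $(\nu+\nu')/2$ and $-\nabla f(\bar z)$ with weights $1$ and $\tau/4$. By the parallelogram identity, convexity and (3),

$$
\big(1+\tfrac\tau4\big)\|\nu^+-\nu^\star\|^2+\tfrac14\|\nu'-\nu\|^2\le\tfrac12\|\nu-\nu^\star\|^2+\tfrac12\|\nu'-\nu^\star\|^2+\tfrac\tau2\beta(\bar z).
$$

Multiply this by $\eta/\tau$ and add (9). We obtain (6) with

$$
\tfrac32\Lambda=\tfrac\eta2\beta(\bar z)+\eta\chi(x^+)+\tfrac34\|v^+-\bar z\|^2+\tfrac12\|\bar z-v\|^2+\tfrac{\eta\tau}4\|\bar z-x^+\|^2 .
$$

Since $\eta\ge\frac12$ and $\eta\tau\ge q^2/4$, inequality (7) holds.

*Summation.* By (3), (7) and $\eta\ge n^2/4$, there is a universal $c$ such that

$$
f_t(x_{t+1})-f_t(x_t^\star)+\|x_{t+1}-v_t\|^2+\|x_{t+1}-v_{t+1}\|^2+\Gamma_n^{-1}\|v_{t+1}-x_t^\star\|^2\le c\Lambda_t.\tag{10}
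$$

Set $\Lambda_0=0$. Young's inequality and (10) give

$$
\begin{aligned}
\|v_t-x_t^\star\|^2&\le\|v_t-x_{t-1}^\star\|^2+\tfrac12\Lambda_{t-1}+(1+2c\Gamma_n)\|x_t^\star-x_{t-1}^\star\|^2,\\
\|\nu_t-\nu_t^\star\|^2&\le\big(1+\tfrac\tau4\big)\|\nu_t-\nu_{t-1}^\star\|^2+\big(1+\tfrac4\tau\big)\|\nu_t^\star-\nu_{t-1}^\star\|^2 .
\end{aligned}
$$

Insert these into (6) and telescope from the zero initial state. Since $\omega(1+4/\tau)\lesssim q^2r^6$, we get $\sum_t\Lambda_t\lesssim M$.

Finally, (10) implies $\|x_{t+1}-x_t\|^2\lesssim\Lambda_t+\Lambda_{t-1}$ and $\|x_t-x_t^\star\|^2\lesssim\Gamma_n(\Lambda_t+\Lambda_{t-1})$. Hence $Q\lesssim M$ and $\mathcal E_T\lesssim\Gamma_nM$. Lemma 3 completes the proof. ∎

### B. Lower Bounds

In the next construction, each round has its own chain of coordinates, slightly too long to traverse with $q$ projections. The minimizer enters a chain gradually over $\ell$ rounds, and the multiplier over $k$ rounds. Both motions stay hidden behind the end of the current chain.

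**Theorem 6.** Fix a $(p,q)$-algorithm, budgets $S>0$ and $W\ge0$, and positive integers $\ell,k$. Suppose that one of the following holds:

- **(a)** $\kappa\ge384\,q^2k\ell$ and $\ell S\le q^2k^3W$;
- **(b)** $\kappa\ge384\,p^2\ell$;
- **(c)** $\kappa\ge384\,q^2\ell$ and the algorithm is primal;
- **(d)** $\ell=1$.

Then some instance with quadratic losses and a compact polytope $\mathcal X$ satisfies $\mathcal S_T\le S$, $\mathcal W_T\le W$ and

$$
\mathcal R_T\ge\frac L{12}\big(\ell S+\sqrt{\ell SW}\big),\qquad \mathcal E_T\ge\frac{\ell^2S}{18}.\tag{11}
$$

*Proof.* Case (d) is Example 1. We prove (a) in four steps and then adapt the argument.

*Step 1: the set and the solutions.* Put

$$
J=q+1,\quad N=\ell k^2,\quad T=N\ell,\quad R=\sqrt{J\ell},\quad \zeta=\frac1{16Jk}.
$$

Condition (a) implies $\kappa\ge96J^2k\ell$, that is, $3mJ\ell\le\zeta/2$.

We use $d_0=2JT+N$ coordinates, divided into $T$ *chains* of $2J$ coordinates and $N$ single *targets*. Chain $t'$ is due in round $t'$, and target $j$ is due in round $j\ell$. The set $\mathcal X$ requires $x_{2i-1}=x_{2i}\in[0,1]$ for $i=1,\dots,J$ in every chain. It confines every target to $[0,R]$. Its projection averages each pair and then clips every coordinate.

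Define $\lambda\in\mathbb R^{2J}$ and the ramp $\rho_h$ by

$$
\lambda_{2i-1}=-\lambda_{2i}=\zeta(2-i/J),\qquad \rho_h(s)=\min\{1,\max\{0,1-s/h\}\}.
$$

Note that $\|\lambda\|^2\le8J\zeta^2$ and $\langle\lambda,\mathbf 1\rangle=0$. For $t\ge1$ and a parameter $\theta\ge0$, prescribe the following components.

| | chain $t'$ | target $j$ |
|---|---|---|
| $x_t^\star$ | $\rho_\ell(t'-t)\,\mathbf 1$ | $R\,\rho_\ell(j\ell-t)$ |
| $\nu_t^\star$ | $\rho_k(t'-t)\,\lambda$ | $\theta$ if $t=j\ell$, otherwise $0$ |

The chain part of $\nu_t^\star$ is orthogonal to $\mathcal X$. A target has a positive multiplier only when it equals $R$. Hence $\nu_t^\star\in\mathcal N_{\mathcal X}(x_t^\star)$.

*Step 2: the losses.* Let

$$
f_t(x)=\tfrac12(x-x_t^\star)^\top H_t(x-x_t^\star)-\langle\nu_t^\star,x\rangle .
$$

Whenever $mI\preceq H_t\preceq I$, this loss has the prescribed minimizer and multiplier. We take $H_t$ block diagonal, with three kinds of blocks.

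- The *open block* contains the chains $t'<t$, the targets with $j\ell\le t$, and coordinate $1$ of chain $t$. Here $H_t=I$.
- The *links* are the pairs $\{2i,2i+1\}$ of chain $t$, for $i=1,\dots,J-1$.
- The *hidden block* contains coordinate $2J$ of chain $t$, the chains $t'>t$, and the targets with $j\ell>t$.

Let $e$ and $g$ be the restrictions of $x_t^\star$ and $-\nu_t^\star$ to a block. On a link,

$$
\langle g,e\rangle=\frac\zeta J,\qquad \|g\|^2\le8\zeta^2\le\frac\zeta{2J},\qquad m\|e\|^2=2m\le\frac\zeta{2J}.
$$

On the hidden block, only coordinate $2J$ of chain $t$ contributes to $\langle g,e\rangle$. At most $k-1$ later chains carry a multiplier. The minimizer is nonzero on at most $\ell-1$ later chains and one later target. Thus

$$
\langle g,e\rangle=\zeta,\qquad \|g\|^2\le8Jk\zeta^2=\frac\zeta2,\qquad m\|e\|^2\le3mJ\ell\le\frac\zeta2 .
$$

On each of these blocks, Lemma 1 supplies a matrix $H$ with $He=g$, which we use in $H_t$. The gradient of $f_t$ on the block is then $H$ times the restriction of $x$. Consequently,

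$$
\text{if $x$ vanishes on a link or on the hidden block, then so does }\nabla f_t(x).\tag{12}
$$

*Step 3: variation and regret.* For $t\ge2$, the minimizer changes on at most $\ell$ chains and one target, so $\|x_t^\star-x_{t-1}^\star\|^2\le3J/\ell$. Also $\|x_1^\star\|^2\le3J\ell$. The chain part of the multiplier contributes at most $\|\lambda\|^2/k$ for each $t\ge2$, and at most $k\|\lambda\|^2$ for $t=1$. Since $N\ge\ell$ and $T\ge k^2$,

$$
\mathcal S_T\le6JN,\qquad \mathcal W_T\le\frac{N\ell}{16Jk^3}+2N\theta^2.\tag{13}
$$

Call a feasible decision sequence *blind* if $x_t$ vanishes on all targets with $j\ell\ge t$. In round $j\ell$, a blind sequence has regret at least $R^2/2+\theta R$. In all other rounds its regret is nonnegative. Therefore

$$
\mathcal R_T\ge N\Big(\frac{J\ell}2+\theta\sqrt{J\ell}\Big),\qquad
\mathcal E_T\ge NR^2\sum_{i=1}^{\ell}\frac{i^2}{\ell^2}\ge\frac{NJ\ell^2}3.\tag{14}
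$$

Now replace $\mathcal X$ by $\sigma\mathcal X$ and $f_t$ by $\sigma^2f_t(\cdot/\sigma)$. This preserves (12) and multiplies the quantities in (13) and (14) by $\sigma^2$. Choose $\sigma^2=S/(6JN)$, and choose $\theta$ so that $2N\theta^2\sigma^2=W/2$. Then

$$
\mathcal S_T\le S,\qquad \mathcal W_T\le\frac{\ell S}{96J^2k^3}+\frac W2\le W.\tag{15}
$$

Every blind sequence now has $\mathcal R_T\ge\ell S/12+\sqrt{\ell SW/24}$ and $\mathcal E_T\ge\ell^2S/18$, which implies (11).

*Step 4: making the algorithm blind.* Let $d=d_0+T(p+q+1)$. For a matrix $U\in\mathbb R^{d\times d_0}$ with orthonormal columns, consider the set $U\mathcal X$ and the losses

$$
F_t(x)=f_t(y)+\tfrac12\big(\|x\|^2-\|y\|^2\big),\qquad y=U^\top x .
$$

These losses are $m$-strongly convex and $1$-smooth. Their minimizers are $Ux_t^\star$ and their multipliers are $U\nu_t^\star$. The oracles return

$$
\nabla F_t(x)=x+U\big(\nabla f_t(y)-y\big),\qquad \Pi_{U\mathcal X}(x)=U\,\Pi_{\mathcal X}(y).
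$$

We choose $U$ while running the algorithm. To *release* a coordinate means to fix its column as a unit vector orthogonal to all earlier columns and to all decisions and queries so far, including the current one. The dimension $d$ permits this. For every decision or query $x$, the vector $y=U^\top x$ is then supported on the coordinates released before $x$ was submitted.

At the start of round $t$, exactly the chains and targets due before $t$ have been released. During the round we proceed as follows.

1. After the decision $x_t$, release coordinate $1$ of chain $t$, and the target due in round $t$ if there is one.
2. At the $i$-th projection call, release coordinates $2i$ and $2i+1$ of chain $t$. This is possible because $2q+1<2J$.
3. At the end of the round, release the rest of chain $t$.

At every gradient call, the released coordinates form the open block together with some whole links. By (12), $\nabla f_t(y)$ is supported on them. At the $i$-th projection call, the support of $y$ in chain $t$ lies in $\{1,\dots,2i-1\}$, so $\Pi_{\mathcal X}(y)$ can add only coordinate $2i$.

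Every answer, including the function values, therefore depends only on released columns. The interaction is thus the run of the algorithm on the completed instance. Its decisions are feasible, so $x_t=Uy_t$ for a blind sequence $y_t\in\mathcal X$. This proves (a).

*Case (b).* Use Steps 1–3 with $J=p+1$ and $k=1$. Let $P$ be the orthogonal projector onto the span of $\mathcal X$. It averages the pairs and leaves the targets unchanged. Replace $f_t$ by

$$
\tilde f_t(x)=f_t(Px)+\tfrac12\|x-Px\|^2 .
$$

This loss is $m$-strongly convex and $1$-smooth, and it agrees with $f_t$ on $\mathcal X$. Its multiplier is $P\nu_t^\star$, which has no chain part. The first term in the bound (15) on $\mathcal W_T$ disappears, and $\mathcal W_T\le W/2$.

In Step 4, release only the due target after the decision. Release coordinates $2i-1$ and $2i$ of chain $t$ at the $i$-th gradient call, and nothing at projection calls. The released part of each chain consists of whole pairs, so neither $P$ nor $\Pi_{\mathcal X}$ leaves the released coordinates. At the $i$-th gradient call, (12) shows that $\nabla f_t(Py)$ adds at most coordinate $2i-1$. Hence $\nabla\tilde f_t(y)=P\nabla f_t(Py)+y-Py$ adds at most $2i-1$ and $2i$. The rest of the argument is unchanged.

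*Case (c).* Run Steps 1–4 with $J=q+1$ and $k=1$, without requiring the last inequality in (15). Then add to $F_t$ the linear function with gradient $U(I-P)\nu_t^\star$. This vector is orthogonal to $U\mathcal X$. By Lemma 2 the decisions do not change, and neither do the losses on the feasible set. The multipliers become $UP\nu_t^\star$, so $\mathcal W_T\le W/2$. ∎

### C. The Minimax Regret

For budgets $S>0$ and $W\ge0$, define

$$
n^\star=\min\Big\{p,\ \max\big\{q,\ \sqrt q\,(\kappa S/W)^{1/8}\big\}\Big\},\tag{16}
$$

with $n^\star=p$ if $W=0$. Then $\Gamma_{n^\star}$ is within a factor of two of the quantity $\Gamma$ in Section I.

**Theorem 7.** Let $\kappa\ge1$ and $p,q\ge1$. Take the infimum over all $(p,q)$-algorithms, and the supremum over all dimensions, horizons and instances with $\mathcal S_T\le S$ and $\mathcal W_T\le W$. Then

$$
\inf\sup\mathcal R_T\asymp L\Big(\Gamma_{n^\star}S+\sqrt{\Gamma_{n^\star}SW}\Big),\qquad
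\inf\sup\mathcal E_T\asymp\Gamma_{n^\star}^2S.\tag{17}
$$

Both orders are attained by one explicit linear algorithm, which depends on the budgets only through $W/S$. If the infimum is restricted to primal algorithms, then (17) holds with $\min\{p,q\}$ in place of $n^\star$.

*Proof.* We start with the upper bounds. If $n^\star<3q$, apply Theorem 5 to Algorithm 1 with $n=\min\{p,q\}\ge n^\star/3$. Otherwise, use Algorithm 2 with $r=\lfloor n^\star/(3q)\rfloor$. Then $qr+2\le3qr\le p$ and $n=qr\ge n^\star/6$. Since $n^\star>q$, definition (16) gives $(qr)^8W\le q^4\kappa S$. Equivalently, $q^2r^6W\le\kappa S/n^2$. In both cases $M\lesssim\Gamma_{n^\star}S$, and the upper bounds follow.

For the lower bounds, it suffices to apply Theorem 6 with $\ell\gtrsim\Gamma_{n^\star}$. If $\kappa<768(n^\star)^2$, use case (d). Otherwise, take

$$
\ell=\Big\lfloor\frac{\kappa}{768(n^\star)^2}\Big\rfloor .
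$$

If $n^\star=p$, case (b) applies. If $n^\star<p$, then $n^\star\ge q$ and $(n^\star)^8W\ge q^4\kappa S$. Choose $k=\lceil(n^\star/q)^2\rceil\le2(n^\star/q)^2$. Then

$$
384q^2k\ell\le\kappa,\qquad \frac{\ell S}{q^2k^3}\le\frac{q^4\kappa S}{(n^\star)^8}\le W,
$$

so case (a) applies.

For primal algorithms, Algorithm 1 with $n=\min\{p,q\}$ gives the upper bounds. For the lower bounds, repeat the argument with $\min\{p,q\}$ in place of $n^\star$ and case (c) in place of (a). ∎

Table II evaluates Theorem 7 for a single projection. It shows that the cost of Assumption 1 ranges from a constant to a factor of order $\kappa$.

**Table II.** Order of the minimax regret divided by $LS$, for $q=1$ and $p\ge\sqrt\kappa$.

| $W/S$ | $\le\kappa^{-3}$ | $\kappa^{-1}$ | $1$ | $\kappa$ |
|---|---|---|---|---|
| All algorithms | $1$ | $\kappa^{1/2}$ | $\kappa^{3/4}$ | $\kappa$ |
| Gradients that suffice for this | $\kappa^{1/2}$ | $\kappa^{1/4}$ | $\kappa^{1/8}$ | $1$ |
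| Primal algorithms | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ |

The result can also be stated in terms of sensitivities, as in [1]. No budgets then need to be known.

**Corollary 8.** Consider guarantees $\mathcal R_T\le L(\gamma_S\mathcal S_T+\gamma_W\mathcal W_T)$, with $\gamma_S,\gamma_W>0$, that a $(p,q)$-algorithm meets on all instances.

1. The best common value $\gamma_S=\gamma_W$ is of order $1+\kappa/p^2+\min\{\kappa/q^2,\ \kappa^{3/4}/q\}$.
2. Every such guarantee satisfies $\gamma_S\gtrsim\kappa/q^2$ or $\gamma_S^3\gamma_W\gtrsim\kappa^3/q^4$.
3. For each $r$ with $qr\le\min\{\sqrt\kappa,\,p-2\}$, Algorithm 2 attains $\gamma_S\lesssim\kappa/(qr)^2$ and $\gamma_W\lesssim q^2r^6$, and hence $\gamma_S^3\gamma_W\lesssim\kappa^3/q^4$.

*Proof.* For the first claim, use Theorem 7 with $S=W$. Its algorithm does not depend on the common budget, so on each instance we may take any budget above $\max\{\mathcal S_T,\mathcal W_T\}$. For the second, choose $W/S=\gamma_S/\gamma_W$ in (17), which gives

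$$
\gamma_S\gtrsim\min\big\{\kappa/q^2,\ \kappa^{3/4}(\gamma_S/\gamma_W)^{1/4}/q\big\}.
$$

The third follows from Theorem 5 and $\sqrt{M\mathcal W_T}\le M+\mathcal W_T$. ∎

By (1), the upper bounds also give guarantees of the form used in [1], with no function variation term. The lower bounds concern $\mathcal S_T$ and $\mathcal W_T$. We do not claim that they remain tight when $\mathcal G_T$ or $\mathcal V_T$ is also constrained.

## V. CONCLUSION

We have determined the dimension-free minimax regret and tracking error of deterministic algorithms with $p$ gradients and $q$ projections per round. Gradients in excess of the projections help when the multiplier moves slowly enough, and (16) says how many of them can be used. Linear time-invariant algorithms lose only a constant factor, whereas the fixed-point assumption of [1] can lose a factor of order $\kappa$.

An IQC analysis that aims to certify optimal sensitivities must therefore admit algorithms outside that assumption. Inequality (6) gives a quadratic storage function for one of them. Randomized algorithms, fixed dimension and adaptation to an unknown ratio $W/S$ are not covered here.
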